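# The Communication Cost of Distributed Learning without Duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual-free methods minimize a convex objective whose individual losses are non-convex. We determine, up to logarithmic factors, how much communication this takes in high dimension on a star network with $K$ workers, in two cases. The lower bounds hold for every randomized protocol, synchronous or asynchronous, with unlimited local computation and arbitrary messages of polynomial length. For smooth local losses and condition number $\kappa\gg\sqrt K$, the optimal number of messages is $\tilde\Theta(K^{3/4}\sqrt\kappa)$, so accelerated dual-free SDCA is optimal among all protocols. When each worker holds $m$ i.i.d. Lipschitz losses with a convex expectation, the optimal excess risk after $R\le K$ rounds is $\tilde\Theta(1/\sqrt{mR})$. This learning problem is therefore inherently sequential: it is optimal to pass one SGD iterate from worker to worker while all the others stay idle. With convex losses, $\tilde O(K+\sqrt{K\kappa})$ messages and $\tilde O(\sqrt K)$ rounds suffice for the two tasks.

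## 1 Introduction

This paper studies the regularized problem

$$\min_{w\in\mathbb R^d}\ P(w)=F(w)+\frac\lambda2\|w\|^2, \tag{1}$$

where $F$ is an average or an expectation of losses held by $K$ workers. The function $F$ is convex, but the individual losses need not be.

For convex losses, duality leads to fast methods, such as accelerated stochastic dual coordinate ascent (SDCA) [18] and CoCoA [9]. Shalev-Shwartz [16] removed duality from SDCA and obtained linear convergence for smooth non-convex losses. His accelerated method uses $\tilde O(K+K^{3/4}\sqrt\kappa)$ gradients for $K$ losses; see also [1]. Huo and Huang [8] proposed an asynchronous dual-free method for the star network. They considered both convex losses and non-convex losses with a convex expectation. This raises a basic question: does the second case really need more communication than the first?

Earlier lower bounds do not answer it, because they restrict what a worker may do. Zhou and Gu [23] proved a $K^{3/4}\sqrt\kappa$ bound for linear-span methods, assuming only smoothness on average. Peng, Tang and Jia [14] treat individually smooth losses in the gradient oracle model, and their bound covers strongly convex averages when $\kappa\le\sqrt K$. The bounds in [20, 22] limit the number of oracle calls between communications. The multi-round bounds in [2, 10] assume convex losses and structured iterates. A real worker, however, knows its losses completely. It can reuse them, solve non-convex subproblems, and send sketches instead of gradients. Arjevani and Shamir [2] asked for multi-round lower bounds without structural assumptions, and noted that their bounds do not cover randomly partitioned data.

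We prove such bounds for non-convex losses, and show that the cost of non-convexity is polynomial in $K$. Our contribution is the pair of lower bounds in the last column.

| Task | Convex losses | Non-convex losses, convex $F$ |
|---|---|---|
| Messages to solve (1), smooth losses, $\kappa\gg\sqrt K$ | $\tilde O(K+\sqrt{K\kappa})$ [18] | $\tilde\Theta(K^{3/4}\sqrt\kappa)$ (Theorem 1) |
| Rounds to reach the centralized risk, i.i.d. Lipschitz losses | $\tilde O(\sqrt K)$ (Section 3.2) | $\tilde\Theta(K)$ (Theorem 2) |

## 2 Asynchronous Protocols on a Star Network

Algorithms 1 and 2 describe the class of methods. Every rule in them is an arbitrary measurable function and may use shared random bits. The server has no data, and its messages are free. Workers may therefore be assumed to see the whole transcript. Working from a stale part of it is a special case.

**Algorithm 1** General protocol (Worker $k$)

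> **whenever** selected **do**
> &emsp;Pull the transcript from the server.
> &emsp;Compute any string of $B$ bits from the transcript and the local losses.
> &emsp;Push the string to the server.

**Algorithm 2** General protocol (Server)

> **repeat**
> &emsp;Select one or more workers, based on the transcript.
> &emsp;Append their strings to the transcript.
> **until** the budget is used
> Output a function $\hat w\in\mathbb R^d$ of the transcript.

Worker speeds and delays that do not depend on the data can be included in the shared randomness.

We measure two costs. The first is the number of pushed *messages*. The second is the number of *rounds*, where in a round all workers push simultaneously.

Rounds also bound asynchronous time. Suppose that information needs one time unit to travel between workers, and that a worker uploads at most $B$ bits per unit. Then an execution of duration $R$ can be simulated in $R$ rounds.

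## 3 Complexity Analysis

We treat two cases: smooth losses that are distributed arbitrarily, and Lipschitz losses that are sampled independently. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.1 Smooth Case

**Assumption 1.** Worker $k$ holds $\phi_k:\mathbb R^d\to\mathbb R$, and the following hold.

- Each $\phi_k$ is $L$-smooth, that is, $\nabla\phi_k$ is $L$-Lipschitz.
- $F=\frac1K\sum_k\phi_k$ is convex.
- As a normalization, $\|\nabla\phi_k(0)\|\le L$, and the minimizer $w^*$ of $P$ has $\|w^*\|\le1$.

**Theorem 1.** *Let $\kappa=L/\lambda\ge2$ and $\ell=\log_2(K\kappa B)$. Suppose that $K\ge C\ell$, $\kappa\ge C\ell^2\sqrt K$ and $d\ge C\ell\kappa^2/K$. For every protocol that uses at most*

$$c\,K^{3/4}\sqrt\kappa\,/\,\ell^2 \tag{2}$$

*messages, there is an instance satisfying Assumption 1 on which $P(\hat w)-P(w^*)\ge\lambda/2$ with probability at least $0.9$.*

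In this range, the methods of [16, 1] reach expected error $\lambda/100$ with $\tilde O(K^{3/4}\sqrt\kappa)$ gradients of individual $\phi_k$. Each gradient is one message. The iterates are Lipschitz functions of the received gradients, so polynomially many bits per coordinate suffice. Hence (2) is tight up to logarithms for messages of polynomial length.

### 3.2 Lipschitz Case

**Assumption 2.** Each worker holds $m$ losses, and the following hold.

- The $Km$ losses are drawn independently from one unknown distribution.
- Every loss $\phi:\mathbb R^d\to\mathbb R$ is continuously differentiable and $G$-Lipschitz.
- $F=\mathbb E\phi$ is convex.

**Theorem 2.** *Let $1\le R\le K$, $\ell=\min\{m,\log_2(2K)\}$ and $d\ge CmR^4\log_2^6(2KmB)$. For every $R$-round protocol and every $D>0$, there is a distribution satisfying Assumption 2 for which*

$$\mathbb EF(\hat w)-\min_{\|w\|\le D}F(w)\ \ge\ \frac{c\,GD}{\ell^{3/2}\sqrt{mR}}. \tag{3}$$

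*Likewise, for every $\lambda>0$ there is such a distribution for which*

$$\mathbb EP(\hat w)-\min P\ \ge\ \frac{c\,G^2}{\ell^{3}\lambda mR}. \tag{4}$$

A sequential protocol matches both bounds. In round $r$, worker $r$ continues one-pass projected SGD on its own samples, and then pushes the iterate and the running average. This gives errors $O(GD/\sqrt{mR})$ and $O(G^2/(\lambda mR))$ [11, 15], since these guarantees need only a convex $F$ and unbiased gradients. Rounding to $B=O(d\log(2dKm))$ bits adds a negligible error.

So the centralized risk $O(GD/\sqrt{Km})$ requires $\Omega(K/\ell^3)$ rounds, and $K$ rounds suffice. For bounded $m$ the bounds match up to constants. The obstacle is not the size of a single sample: for large $m$, each hard loss can be described in fewer than $d$ bits (see the end of Appendix B).

**Remark (convex losses).** If every loss is convex, standard tools reach the centralized risk in $O(\sqrt K\log(2Km))$ rounds of vector messages. Let $F_k$ be the empirical loss of worker $k$, let $\lambda=G/(D\sqrt{Km})$, and minimize

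$$\frac1K\sum_kF_k(w+u_k)+\frac\lambda2\Big(\|w\|^2+\sum_k\|u_k\|^2\Big).$$

By stability of strongly convex empirical minimization [17] and Jensen's inequality, the point $w+\frac1K\sum_ku_k$ has expected excess risk at most $\lambda D^2/2+O(G^2/(\lambda Km))$. Eliminating $u_k$ replaces $F_k$ by its Moreau envelope, which is convex and $K\lambda$-smooth. Accelerated gradient descent then faces condition number $K+1$. The envelope is obtained by regularizing the conjugate of $F_k$. Theorem 2 shows that this dual step has no substitute for non-convex losses.

**Techniques.** Both proofs hide a path that every good solution must reveal. The convex objectives are versions of the chains of Nesterov [12] and of Nemirovski and Yudin [11], with smoothing as in [6] and flat regions as in [21]. The communication arguments draw on pointer chasing [13], set disjointness [3, 4] and hide-and-seek problems [19]. Hiding a sign in a weak bias shared by all losses is used for oracle bounds in [14].

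Two ingredients are, to our knowledge, new. The first is Lemma 3, which lets us plant the path gradually while an arbitrary protocol runs. The second is the family of losses in Appendix B. Each loss contains many false paths, yet the average is exactly convex.

**Limitations.** The logarithmic gaps remain, and we have not optimized the dimension. The losses in Theorem 2 are smooth only with constant $O(G\sqrt m\,(R\ell)^{3/2}/D)$. We do not determine the optimal risk for smaller smoothness constants.

## A Proof of Theorem 1

We first prove four lemmas, which are used for both theorems.

Consider a deterministic protocol with $R$ phases, each consisting of a fixed number of messages, at most $K$. Given a transcript, let $A_k^r$ be the set of inputs on which worker $k$, shown the same earlier messages, would send what it sent in phases $1,\dots,r$. The set $A_k^0$ contains all inputs. The inputs that produce the first $r$ phases of the transcript form exactly the product $\prod_kA_k^r$.

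Let $V$ be a random secret. Let $\mu_k^1,\dots,\mu_k^{R+1}$ be laws, depending on $V$, for the input of worker $k$. We compare two experiments.

- In the *real* experiment $\mathbb P$, the inputs are drawn once, independently given $V$, from the laws $\mu_k^{R+1}$.
- In the *ideal* experiment $\mathbb Q$, at the start of each phase $r$ every worker independently redraws its input from $\mu_k^r(\cdot\mid A_k^{r-1})$. It uses $\mu_k^r$ if the conditioning set is null.

Define

$$\Lambda_k^r=\frac{\mu_k^{r+1}(A_k^r)}{\mu_k^r(A_k^r)},\qquad \eta=\frac1{100KR},\qquad H=R\Big(KB+\ln\frac2\eta\Big), \tag{5}$$

with $\Lambda_k^r=0$ if the denominator vanishes. Let $\mathcal G_k^r$ be the event that $\mu_k^r(A_k^r)\ge e^{-H}$ and that $\Lambda_{k'}^{r'}\ge1-\eta$ for all $k'$ and all $r'<r$.

**Lemma 3.** *Suppose that for all $k$ and all $r\le R$,*

$$\mathbb E_{\mathbb Q}\big[(1-\Lambda_k^r)_+\,\mathbf 1_{\mathcal G_k^r}\big]\le\eta^2. \tag{6}$$

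*Then the laws of $(V,\text{transcript})$ under $\mathbb P$ and $\mathbb Q$ have total variation distance at most $0.03$.*

**Proof.** Given $V$, a transcript with positive denominators has probabilities

$$\prod_k\mu_k^{R+1}(A_k^R)\qquad\text{and}\qquad\prod_r\prod_k\frac{\mu_k^r(A_k^r)}{\mu_k^r(A_k^{r-1})}$$

under $\mathbb P$ and $\mathbb Q$. Their ratio telescopes to $\prod_{k,r}\Lambda_k^r$.

A phase has at most $2^{KB}$ outcomes. So, except with $\mathbb Q$-probability $R\eta$, the outcome of every phase has conditional probability at least $\eta2^{-KB}$. Assume this, and suppose that $r$ is the first phase in which some $\Lambda_k^r<1-\eta$. Every factor of the double product up to phase $r$ is at least $\eta2^{-KB}$. Hence

$$\mu_k^r(A_k^r)\ge\big((1-\eta)\eta2^{-KB}\big)^r\ge e^{-H},$$

and $\mathcal G_k^r$ holds. By (6) and Markov's inequality, this happens with probability at most $\eta$ for each pair $(k,r)$.

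Therefore the ratio is at least $1-KR\eta$ outside an event of $\mathbb Q$-probability $2KR\eta$. The distance is at most $3KR\eta$. ∎

**Lemma 4.** *Let $X=(X_0,\dots,X_M)$ have independent components, and let $\alpha=\Pr(X\in A)>0$. Put $\tau_i=\mathbb E\big(1-\Pr(X\in A\mid X_i)/\alpha\big)_+$. Then $\sum_{i=1}^M\tau_i^2\le\frac12\ln(1/\alpha)$.*

**Proof.** The number $\tau_i$ is the total variation distance between the law of $X_i$ given $X\in A$ and its unconditional law. By Pinsker's inequality, $2\tau_i^2$ is at most the corresponding relative entropy. Relative entropy to a product measure is superadditive, and for the whole vector it equals $\ln(1/\alpha)$. ∎

The next lemma is a standard restricted isometry estimate [5].

**Lemma 5.** *Let $\delta,\varepsilon\in(0,1)$ and $b\ge C\delta^{-2}\ln(2N/\varepsilon)$. Draw $q_1,\dots,q_N$ independently and uniformly from $\{\pm b^{-1/2}\}^b$. With probability at least $1-\varepsilon$:*

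1. *$|\langle q_i,q_j\rangle|\le\delta$ for all $i\ne j$.*
2. *$\sum_{i\in S}\langle q_i,y\rangle^2\le16\|y\|^2$ for all $y$ and all $S$ with $|S|\le300/\delta^2$.*
3. *If $\|y\|\le3$, at most $16\|y\|^2/\delta^2$ indices satisfy $|\langle q_i,y\rangle|\ge\delta$.*

**Proof.** Part 1 follows from Hoeffding's inequality.

For part 2, fix $S$ and a unit vector $\gamma\in\mathbb R^S$. The coordinates of $\sqrt b\sum_{i\in S}\gamma_iq_i$ are independent and 1-sub-Gaussian, so each coordinate $Y$ has $\mathbb Ee^{Y^2/4}\le\sqrt2$. Thus $\|\sum_i\gamma_iq_i\|>2$ with probability at most $(\sqrt2/e)^b$. Take a union bound over $S$ and over a $\frac12$-net of $5^{|S|}$ unit vectors. This bounds all the operator norms by 4.

If part 3 failed, then $\lfloor16\|y\|^2/\delta^2\rfloor+1$ of those indices would violate part 2. ∎

**Lemma 6.** *Let finitely many $f_i$ be $L'$-smooth on $\{\|x\|\le3\}$, with $|f_i|,\|\nabla f_i\|\le A'$ there. Suppose that their average $g$ is convex, with $|g|,\|\nabla g\|\le A\le A'$. Then there are $CA'$-Lipschitz and $C(A'+L')$-smooth functions $\tilde f_i$ on the whole space, each determined by $f_i$ and $A$, whose average $\tilde g$ is convex and satisfies*

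$$\tilde g=g\ \text{ if }\|x\|\le1,\qquad \tilde g\ge g\ \text{ if }\|x\|\le2,\qquad \tilde g\ge A\ \text{ if }\|x\|\ge2.$$

**Proof.** Let $\chi$ be a smooth radial cutoff with values in $[0,1]$, equal to 1 for $\|x\|\le2$ and to 0 for $\|x\|\ge3$. Let $\Psi(x)=(\|x\|-1)_+^2$ for $\|x\|\le3$, and $\Psi(x)=4\|x\|-8$ otherwise. This function is convex, 4-Lipschitz and 2-smooth. Set $\tilde f_i=\chi f_i+C_0A\Psi$.

On the shell $2\le\|x\|\le3$ we have $\nabla^2\Psi\succeq I$. Since $\chi\nabla^2g\succeq0$, we also have $\nabla^2(\chi g)\succeq-CA\,I$ almost everywhere. So $\tilde g$ is convex for large $C_0$. The three relations follow because $\Psi\ge0$, $\Psi=0$ on the unit ball, and $\Psi\ge1$ for $\|x\|\ge2$. ∎

In both constructions, $x=(x_1,\dots,x_T)\in(\mathbb R^b)^T$ and

$$a=T^{-1/2},\qquad\delta=\frac a{32T}. \tag{7}$$

We use random instances, so we may fix the random bits of the protocol and average over them at the end. On inadmissible inputs the protocol is extended arbitrarily.

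**Proof of Theorem 1.** Set

$$h=\lceil C_1\ell\rceil,\qquad\theta=3\sqrt{h/K},\qquad s=\Big\lfloor\frac K{200h}\Big\rfloor-1,\qquad T=(R+1)h+1.$$

Here $C_1$ is large, and $R$ is the largest integer for which $T\le c_1\sqrt\kappa/K^{1/4}$, with $c_1$ small. The hypotheses give $\theta\le1$, $s,R\ge1$ and $sR\ge cK^{3/4}\sqrt\kappa/\ell^2$. It suffices to treat protocols with $R$ phases of $s$ messages each.

*Step 1: the inputs.* Take a graph with layers $1,\dots,T$, each a copy of $\{0,1\}^h$. For $t<T$, node $(t,u)$ has two edges to layer $t+1$. The edge with sign $-$ keeps $u$, and the edge with sign $+$ flips its coordinate $t\bmod h$. Independent uniform signs $\beta_t$ determine a path $u_1=0,u_2,\dots,u_T$.

Independently for each $t<T$, draw $(\xi_{1,t},\dots,\xi_{K,t})$ from $N(0,I_K)$ conditioned on having average $\theta\beta_t$. The secret is $V=(\beta,\xi)$.

Worker $k$ has a label $X_k(t,u)$ at every node with $t<T$. On the path, $X_k(t,u_t)=\xi_{k,t}$. All other labels are independent standard Gaussians.

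Call the labels *admissible* if all $|X_k(t,u)|\le3\sqrt h$ and all $|\frac1K\sum_kX_k(t,u)|\le\theta$. By Gaussian tail bounds, this fails with probability at most $2(K+1)T2^he^{-2h}\le0.01$.

*Step 2: the losses.* Fix $2^h$ vectors $q_u\in\mathbb R^b$ satisfying Lemma 5, with $b=O(T^3h)$. Then $Tb\le d$, and unused coordinates are ignored. Put $z_{t,u}=\langle q_u,x_t\rangle$. For the edge of sign $\pm$ from $(t,u)$ to $(t+1,u')$, let $\psi_{t,u}^\pm=(z_{t,u}-z_{t+1,u'}-2\delta)_+^2$. Define

$$f_k=\theta\,(a-z_{1,0})_+^2+\sum_{t<T}\sum_{u}\Big[\frac{\theta+X_k(t,u)}2\,\psi^+_{t,u}+\frac{\theta-X_k(t,u)}2\,\psi^-_{t,u}\Big].$$

In this step, assume that the labels are admissible and that $\|x\|\le3$.

An edge term vanishes near $x$ unless one of its endpoints has $|z|\ge\delta$. By Lemma 5(3) there are at most $144/\delta^2$ such nodes in total. So the remaining edges have at most $288/\delta^2$ endpoints in any layer. Degrees are at most 4, so Lemma 5(2) shows that any combination of edge terms with coefficients in $[-1,1]$ is $C$-smooth on this ball. Such a combination vanishes near 0. Hence $f_k$, its gradient and its smoothness constant are $O(\sqrt h)$. For the average $g$ they are $O(\theta)$.

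All coefficients of $g$ are nonnegative, so $g$ is convex and nonnegative. At a path node, the path edge has coefficient $\theta$ and the other outgoing edge has coefficient exactly 0. Together with Lemma 5(1), this gives $g(x^\circ)=0$ at the unit vector $x^\circ=(aq_{u_t})_t$.

Write $z_t=z_{t,u_t}$. If $z_T\le\delta$, the Cauchy–Schwarz inequality gives

$$g(x)\ge\theta\Big[(a-z_1)_+^2+\sum_{t<T}(z_t-z_{t+1}-2\delta)_+^2\Big]\ge\frac\theta T(a-2T\delta)^2\ge\frac\theta{4T^2}.$$

Apply Lemma 6 with $A=C\theta$, and let $\phi_k=(4T^2\lambda/\theta)\tilde f_k$. The smoothness constant and $\|\nabla\phi_k(0)\|$ are at most $C\lambda T^2\sqrt K\le L$. Since $F\ge0$ and $P(x^\circ)=\lambda/2$, we have $P(w^*)\le\lambda/2$ and $\|w^*\|\le1$. So Assumption 1 holds. Moreover, $P(x)\ge\lambda$ unless

$$\|x\|\le2\quad\text{and}\quad\langle q_{u_T},x_T\rangle>\delta. \tag{8}$$

It remains to show that the output rarely satisfies (8). From here on we do not condition on admissibility.

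*Step 3: the intermediate laws.* Window $r$ consists of layers $(r-1)h+1,\dots,rh$, together with their entries of $V$. For $0\le r\le R+1$, let $\mu_k^r$ plant the labels $\xi_{k,t}$ only in windows $1,\dots,r$. All other labels are independent standard Gaussians. We verify (6).

Fix $i\le s+1$ workers and a sign $\beta_t$, and put $\varepsilon=i/K$. The $i$ planted labels in layer $t$ differ in law from $N(0,I_i)$ only through their sum divided by $\sqrt i$. This quantity has law $N(\theta\beta_t\sqrt i,\,1-\varepsilon)$. So the density ratio $\rho_{\beta_t}$ satisfies

$$\mathbb E_{N(0,I_i)}\,\rho_{\beta_t}^2=\frac{\exp\big(\theta^2i/(1+\varepsilon)\big)}{\sqrt{1-\varepsilon^2}}\le2^{1/8}. \tag{9}$$

*Step 4: few starting nodes matter.* Fix $k$ and $r$. Put $\zeta=\eta^2/4$ and $H'=H+\ln(1/\zeta)$. Let $X^-$ be the labels of worker $k$ in windows $1,\dots,r$ during phase $r$ of $\mathbb Q$. Let $\alpha$ be the Gaussian measure of the section of $A_k^r$ at $X^-$. Let $\alpha'$ be the measure of that section when window $r+1$ is planted.

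On $\mathcal G_k^r$, given $V$ and the first $r$ phases, the worker's input has law $\mu_k^r(\cdot\mid A_k^r)$. Under this conditioning,

$$\mathbb E[\alpha'/\alpha]\le\Lambda_k^r,\qquad\Pr(\alpha<e^{-H'})\le\zeta.$$

By Jensen's inequality, the left side of (6) is at most

$$\zeta+\mathbb E_{\mathbb Q}\big[(1-\alpha'/\alpha)_+\,\mathbf 1\{\alpha\ge e^{-H'}\}\,\mathbf 1_{\mathcal G_k^r}\big]. \tag{10}$$

Under $\mathbb Q$, the entries of $V$ in window $r+1$ are independent of everything up to phase $r$. Let $\Gamma(u)$ be the expectation of $(1-\alpha'/\alpha)_+$ over these entries, if the path enters window $r+1$ at node $u$.

For fixed signs, paths with different starting nodes are disjoint. Apply Lemma 4 to the section, with one component for each of these paths. This gives numbers $\tau_u$ with $\sum_u\tau_u^2\le H'$ whenever $\alpha\ge e^{-H'}$. By (9) with $i=1$ and the Cauchy–Schwarz inequality, $\Gamma(u)\le\mathbb E_\beta(2^{h/8}\tau_u)^{1/2}$. Hence $\sum_u\Gamma(u)^4\le2^{h/4}H'$.

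Let $\mathcal L=\{u:\Gamma(u)>\zeta\}$ if $\alpha\ge e^{-H'}$, and $\mathcal L=\emptyset$ otherwise. This list depends only on $X^-$ and the first $r$ phases, and

$$|\mathcal L|\le2^{h/4}H'/\zeta^4.$$

The quantity (10) is at most $2\zeta+\mathbb Q(\mathcal G_k^r,\ u_{rh+1}\in\mathcal L)$.

*Step 5: one phase cannot locate the starting node.* Condition on windows $1,\dots,r-1$ of $V$ and on phases $1,\dots,r-1$. Window $r$ still has its original law. Write $\beta$ for its signs.

Let $k_1=k$. Let $k_2,\dots,k_{s+1}$ be the other speakers of phase $r$ in order of first appearance, completed by the lowest unused indices. Let $Y$ be the sequence of their inputs in phase $r$. It determines this phase and the list $\mathcal L$. Define

$$Z=\prod_{t\in\text{window }r}\rho_{\beta_t}\big(X_{k_1}(t,u_t),\dots,X_{k_{s+1}}(t,u_t)\big).$$

Given $\beta$, the $K$ rows of $\xi$ in this window are exchangeable. The index $k_{i+1}$ is determined by the inputs of $k_1,\dots,k_i$. Given $\beta$ and their own rows, these inputs are independent of the other rows. By induction, rows $k_1,\dots,k_{s+1}$ have the same law as rows $1,\dots,s+1$. So (9) gives $\mathbb E_{\mathbb Q}Z\le2^{h/8}$, and therefore $\mathbb Q(Z>2^{h/4})\le2^{-h/8}$.

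Let $\nu$ be the law that $Y$ would have if every worker $j$ drew its input from $\mu_j^{r-1}(\cdot\mid A_j^{r-1})$. It does not depend on window $r$. If $\nu$ is undefined, then $\mathcal G_k^r$ fails. On $\mathcal G_k^r$ we have the inequality of measures

$$\mu_j^r(\cdot\mid A_j^{r-1})\le\frac{\mu_j^r(\cdot\cap A_j^{r-1})}{(1-\eta)\,\mu_j^{r-1}(A_j^{r-1})}.$$

For fixed indices and fixed $\beta$, the average of $\bigotimes_i\mu_{k_i}^r$ over $\xi$ is $Z\cdot\bigotimes_i\mu_{k_i}^{r-1}$. Thus the law of $(\beta,Y)$, restricted to $\mathcal G_k^r$, has density at most $(1-\eta)^{-s-1}Z\le2Z$ with respect to $\text{uniform}\times\nu$.

The map $\beta\mapsto u_{rh+1}$ is a bijection onto $\{0,1\}^h$. Consequently

$$\mathbb Q(\mathcal G_k^r,\ u_{rh+1}\in\mathcal L)\le2^{-h/8}+2\cdot2^{h/4}\cdot\frac{2^{h/4}H'/\zeta^4}{2^h}\le2\zeta.$$

The last inequality holds for large $C_1$, because $H'$ and $1/\zeta$ are polynomially bounded in $K\kappa B$. So (10) is at most $4\zeta=\eta^2$, which proves (6).

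*Step 6: conclusion.* Under $\mathbb Q$ the transcript does not involve window $R+1$. Hence $u_T$ is uniform given the output. By Lemma 5(3), the event (8) has $\mathbb Q$-probability at most $64\delta^{-2}2^{-h}\le0.01$. By Lemma 3 its real probability is at most $0.04$. After conditioning on admissibility, it is still below $0.1$. Averaging gives an admissible instance on which the error is at least $\lambda/2$ with probability at least $0.9$. ∎

## B Proof of Theorem 2

We use one external result.

**Lemma 7 (Harsha et al. [7]).** *Let $X,Y$ be finite random variables. Using shared randomness independent of $X$, a sender who knows $X$ can make a receiver output $Y'$ such that $(X,Y')$ has the law of $(X,Y)$. The sender uses one prefix-free message of expected length $O(I(X;Y)+1)$.*

**Proof of Theorem 2.** By scaling, assume $G=D=1$. Set

$$J=\min\{m+1,\lceil\log_2(400K)\rceil\},\qquad T=RJ+1,$$

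and define $a,\delta$ by (7). Let $n$ be the least multiple of $J$ that is at least $C_1J^2\delta^{-4}+100K^2J$. Put

$$b=\lceil C_3T^3\log_2^2(2KmB)\rceil,\qquad B'=\lceil C_2KR\,(Tb+KRB/m)\rceil,\qquad M=\lceil H/\eta^4\rceil.$$

Here $\eta$ and $H$ are given by (5) with $B'$ in place of $B$. The constants $C_1,C_2,C_3$ are chosen large, in this order. The hypothesis on $d$ gives $mTb\le d$.

*Step 1: a convex chain.* For $z\in\mathbb R^T$, let

$$\Phi(z)=\max_{\gamma\ge0,\ \sum_t\gamma_t=1}\ \sum_t\gamma_t(-z_t-6\delta t)-\frac\delta2\|\gamma\|^2.$$

This function is convex, 1-Lipschitz and $\delta^{-1}$-smooth. It lies below $\max_t(-z_t-6\delta t)$ by at most $\delta/2$. By the optimality conditions, $\gamma_t=0$ whenever the $t$-th affine term is at least $\delta$ below another one.

Call a coordinate *small* if $|z_t|\le2\delta$. The term of a later small coordinate is at least $2\delta$ below that of an earlier one. This gives the following property.

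> **(∗)** $\Phi(z)$ does not change if the small coordinates other than the first are moved within $[-2\delta,2\delta]$.

*Step 2: losses with false paths.* A *path* is a sequence $p=(p_1,\dots,p_T)$ of independent uniform vectors in $\{\pm b^{-1/2}\}^b$. Draw one true path $v$. For every set $S\subset\{1,\dots,n\}$ of size $J-1$, draw $M-1$ further paths, called the *decoys* of $S$. Let $\mathcal P_i$ consist of $v$ and the decoys of all sets that contain $i$.

Each layer has at most $N=Mn^J$ vectors, and

$$\ln(mTN)\le C\big(\log_2^2(2KmB)+\ln b\big).$$

So for large $C_3$, Lemma 5 applies to each layer with $\varepsilon=1/(100mT)$. In Steps 2 and 3 we assume its conclusions and take $\|x\|\le3$.

Let $\omega(s)=s$ for $s\ge\delta^2$, and $\omega(s)=(\delta^4+s^2)/(2\delta^2)$ for $0\le s\le\delta^2$. Let

$$\sigma(z)=z\Big(1-\frac{u^2}{\omega(u^2)}\Big),\qquad\text{where }u=(|z|-\delta)_+.$$

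The function $\sigma$ vanishes for $|z|\ge2\delta$. It is bounded by $2\delta$, $C$-Lipschitz and $(C/\delta)$-smooth.

Fix $i$. For $p\in\mathcal P_i$, put

$$u_{p,t}=(|\langle p_t,x_t\rangle|-\delta)_+,\qquad\pi_{p,t}=\frac{u_{p,t}^2}{\omega\big(\sum_{p'\in\mathcal P_i}u_{p',t}^2\big)}.$$

Define $y,e\in\mathbb R^T$ by $y_1=\langle v_1,x_1\rangle$, $e_1=0$ and, for $t\ge2$,

$$y_t=\sum_{p\in\mathcal P_i}\pi_{p,t}\langle p_t,x_t\rangle,\qquad e_t=\mathbf 1\{t\equiv i \bmod J\}\sum_{p\in\mathcal P_i}\pi_{p,t-1}\,\sigma(\langle p_t,x_t\rangle).$$

The $i$-th loss is

$$f_i(x)=\Phi(y)+J\big[\Phi(y+e)-\Phi(y)\big]+\frac\delta2\|x\|^2. \tag{11}$$

It depends on the paths only through $v_1$, the unordered lists $\{p_t\}_{p\in\mathcal P_i}$ for all $t$, and the unordered lists $\{(p_{t-1},p_t)\}_{p\in\mathcal P_i}$ for $t\equiv i\bmod J$.

We now bound its derivatives. Fix $t$, and write $u=(u_{p,t})_p$ and $\varrho^2=\omega(\|u\|^2)$. Then $\varrho\ge\max\{\|u\|,\delta/\sqrt2\}$. Let primes denote derivatives along a unit direction in $x_t$; second derivatives exist almost everywhere. Parts 2 and 3 of Lemma 5 give

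$$\sum_p|(u_{p,t}^2)'|\le8\|u\|,\qquad\sum_p|(u_{p,t}^2)''|\le32.$$

The function $\omega$ has slope in $[0,1]$. Its curvature is $\delta^{-2}$ on $[0,\delta^2]$ and zero beyond. Hence $|(\varrho^2)'|\le8\varrho$ and $|(\varrho^2)''|\le96$. By the quotient rule,

$$\sum_p\pi_{p,t}\le1,\qquad\sum_p|\pi_{p,t}'|\le\frac C\varrho,\qquad\sum_p|\pi_{p,t}''|\le\frac C{\varrho^2}.$$

When $u_{p,t}>0$, the factors multiplying $\pi_{p,t}$ in $y_t$ and in $e_{t+1}$ are at most $3\varrho$ in absolute value. By the product rule, every $y_t$ and $e_t$ is $C$-Lipschitz and $(C/\delta)$-smooth. Each depends on at most two consecutive blocks, so the maps $y$ and $e$ are $C$-Lipschitz with $(C/\delta)$-Lipschitz Jacobians. Therefore $f_i$ and $\nabla f_i$ are $O(J)$, and $f_i$ is $(CJ/\delta)$-smooth.

*Step 3: the average is convex.* Let $z_t=\langle v_t,x_t\rangle$. Let $f_i^\circ$ be given by (11) with $\mathcal P_i$ replaced by $\{v\}$. We claim that

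$$\frac1n\sum_if_i^\circ(x)=\Phi(z)+\frac\delta2\|x\|^2. \tag{12}$$

Without decoys, $y$ and $y+e$ agree with $z$ on the coordinates that are not small. On small coordinates they lie between $0$ and $z_t$. If no coordinate is small, or if $z_1$ is small, then $\Phi(y)=\Phi(y+e)=\Phi(z)$ by (∗), and (12) follows.

Otherwise, let $t\ge2$ be the first small coordinate. Then $\pi_{v,t-1}=1$. If $i\equiv t\bmod J$, we get $y_t+e_t=z_t$, so $\Phi(y+e)=\Phi(z)$ by (∗). For all other $i$ we get $e_t=0$, so $\Phi(y+e)=\Phi(y)$. The vector $y$ is the same for all $i$, and a fraction $1/J$ of the indices satisfy $i\equiv t$. This proves (12).

Now restore the decoys. At any $x$, at most $144/\delta^2$ decoy vectors satisfy $|\langle p_t,x_t\rangle|\ge\delta$. Each belongs to fewer than $J$ losses. Every other loss equals $f_i^\circ$ in a neighborhood of $x$. So the gradient of

$$E=\frac1n\sum_i(f_i-f_i^\circ)$$

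is Lipschitz near every point, and hence on the ball, with constant $CJ^2/(\delta^3n)\le\delta/5$. Since $E$ vanishes near 0, we have $|E|\le\delta$. It follows that

$$g=\frac1n\sum_if_i=\Phi(z)+E+\frac\delta2\|x\|^2$$

is convex, and that $g$ and $\nabla g$ are $O(1)$.

Apply Lemma 6. The resulting $\tilde f_i$ are $C_4J$-Lipschitz on the whole space, and their average $\tilde g$ is convex.

The unit vector $x^\circ=(av_t)_t$ has $\tilde g(x^\circ)\le-a+2\delta$. If $\|x\|\le2$, then $\tilde g(x)\ge-\min_tz_t-6\delta T-2\delta$ and $\min_tz_t\le2a$. If $\|x\|\ge2$, then $\tilde g(x)\ge0$. Say that $x$ *solves* the construction if $\|x\|\le2$ and $\langle v_T,x_T\rangle>\delta$. Since $\delta T=a/32$, we obtain

$$\tilde g(x)-\tilde g(x^\circ)\ge\begin{cases}-2a&\text{for every }x,\\ a/2&\text{if }x\text{ does not solve the construction.}\end{cases} \tag{13}$$

*Step 4: the distribution.* Take $m$ independent copies of the construction, and write $w=(w^1,\dots,w^m)$. A sample chooses a copy $l$ and an index $i$ uniformly. Its loss is

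$$\phi(w)=\frac{\tilde f_{l,i}(\sqrt m\,w^l)}{C_4J\sqrt m}.$$

With probability at least $0.99$, Lemma 5 holds in all layers of all copies. Assumption 2 then holds, and

$$F(w)=\frac1{C_4J\sqrt m}\cdot\frac1m\sum_l\tilde g_l(\sqrt m\,w^l). \tag{14}$$

Say that copy $l$ is solved if $\sqrt m\,\hat w^l$ solves it. In Steps 5–7 we show that the expected fraction of solved copies is at most $0.07$. There we do not condition on Lemma 5.

*Step 5: reduction to tables.* Call a copy *regular* if every worker has at most $J-1$ samples from it, and no two workers have drawn the same loss from it. A given worker has $J$ or more samples from the copy with probability at most $1/J!$, and never if $J=m+1$. A shared loss has probability at most $K^2/(2n)$. So a copy is irregular with probability at most $0.01$.

In a regular copy, enlarge the workers' index sets to disjoint sets $S_1,\dots,S_K$ of size $J-1$. Each $S_k$ misses some residue $c_k$ modulo $J$. For worker $k$, cut $\{1,\dots,T\}$ into intervals just before every $t\ge2$ with $t\equiv c_k$. For each interval, give the worker a *table*. It lists, in an independent random order, the restrictions to that interval of $v$ and of the $M-1$ decoys of $S_k$.

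Reveal the following to everyone, and condition on it:

- the indices $(l,i)$ of all samples, and the sets $S_k$;
- all paths of the irregular copies;
- in each regular copy, $v_1$ and the decoys of all sets other than $S_1,\dots,S_K$.

By the observation after (11), each worker can compute its losses from this information and its tables. Given the true paths, all tables are independent. Each has the true segment in a uniformly random position, and independent uniform entries elsewhere.

*Step 6: isolating one copy.* Let $V^l$ be the true path of a regular copy $l$, and let $X^l=(X_k^l)_k$ be its tables. Let $V=(V^l)_l$, and let $\Pi$ be the transcript. Conditional independence gives

$$\sum_lI(X^l;\Pi\mid V)\le KRB.$$

The entropy of $V^l$ is at most $Tb$ bits. So all but $m/100$ of the regular copies satisfy

$$I(X^l;\Pi\mid V^{-l})\le Tb+100KRB/m. \tag{15}$$

Fix such a copy. Treat $V^{-l}$ as shared randomness, and the other tables of each worker as its private randomness. Given $V$, $X^l$ and the earlier rounds, the messages of a round are independent. The law of worker $k$'s message depends only on $X_k^l$, $V^{-l}$ and the earlier rounds.

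We can therefore generate each message by Lemma 7, conditionally on $V^{-l}$ and the earlier rounds, without changing the joint law of $(V^l,\Pi)$. By the chain rule and (15), each message has expected length $O(Tb+KRB/m)$. By Markov's inequality, all $KR$ messages fit in $B'$ bits except with probability $0.01$.

Truncate the messages and fix the shared randomness. It remains to analyze a deterministic $R$-round protocol with $B'$-bit messages, whose inputs are the tables of one copy.

*Step 7: the last vector stays hidden.* We apply Lemma 3, with rounds as phases and the true path as the secret. Let $\mu_k^r$ plant the true segment only in the tables whose intervals meet $\{1,\dots,(r-1)J+1\}$. The other tables are completely uniform. Then $\mu_k^{R+1}$ is the real law. Intervals have length at most $J$, so $\mu_k^r$ involves only $v_1,\dots,v_{rJ}$.

Passing from $\mu_k^r$ to $\mu_k^{r+1}$ plants one more table. Let $U$ be the true segment for that table. Under $\mathbb Q$, the first $r-1$ rounds involve only $v_1,\dots,v_{(r-1)J}$. The input of worker $k$ in round $r$ involves only these rounds and the intervals before $U$. The set $A_k^r$ is determined by the first $r-1$ rounds and by the worker's own message in round $r$. Hence $U$ is uniform and independent of $(\mu_k^r,A_k^r)$.

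Apply Lemma 4 under $\mu_k^r$, with the $M$ entries of the new table as $X_1,\dots,X_M$ and the other tables as $X_0$. Average over the planted position by Jensen's inequality. Whenever $\mu_k^r(A_k^r)\ge e^{-H}$, this gives

$$\mathbb E_U(1-\Lambda_k^r)_+\le\frac1M\sum_{i=1}^M\tau_i\le\sqrt{\frac H{2M}}\le\eta^2.$$

So (6) holds.

Under $\mathbb Q$, the vector $v_T=v_{RJ+1}$ is independent of the output. By Hoeffding's inequality, the copy is solved with $\mathbb Q$-probability at most $e^{-b\delta^2/8}\le0.01$. Lemma 3 adds $0.03$, and truncation adds $0.01$. Irregular copies and copies that violate (15) add $0.01$ each. The expected fraction of solved copies is thus at most $0.07$.

*Step 8: conclusion.* Condition on Lemma 5 holding in all layers and copies. The expected fraction of solved copies remains below $0.1$. The point $w^\circ=(x_l^\circ/\sqrt m)_l$ has norm 1. By (13) and (14),

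$$\mathbb E\big[F(\hat w)-F(w^\circ)\big]\ge\frac{0.9\cdot a/2-0.1\cdot2a}{C_4J\sqrt m}=\frac1{4C_4J\sqrt{mT}}.$$

Some admissible choice of the paths attains this bound. Since $J=O(\ell)$ and $T=RJ+1$, this proves (3).

For (4), write the right side of (3) as $\epsilon D$, and choose $D=\epsilon/\lambda$. Then

$$\mathbb EP(\hat w)-\min P\ge\epsilon D-\frac{\lambda D^2}2=\frac{\epsilon^2}{2\lambda}.\qquad∎$$

**Size of a sample.** A loss is specified by its copy, its residue modulo $J$, and at most $N$ paths. This takes $O(NTb+\log m)$ bits. Take $d=mTb$ and $B=\tilde O(d)$. Then $N\le(2K)^{O(\log2K)}\,\mathrm{polylog}(m)$. So once $m$ is large enough in terms of $K$, every sample has a description of fewer than $d$ bits.
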